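# Sharp thresholds for near-equilibrium assortments in capacitated logit price competition with disjoint consideration sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retailers with exclusive products and limited display space choose assortments and continuous prices. Their customers form logit segments with disjoint consideration sets and one price sensitivity per segment. With one segment, a pure Nash equilibrium is known to exist. With many, we show that deciding existence is NP-hard, and we determine how close to equilibrium the market can always come when prices must be exact best responses. Suppose that no retailer can capture more than a share $s\le 1/3$ of any segment. Then at some assortment profile no retailer can multiply its profit by more than an explicit factor $\rho^*(s)=1+s^2+O(s^3)$, whatever the numbers of retailers, segments and products. Up to an additive error, such a profile can be found in fully polynomial time. For $s=1/3,1/4,1/5,\dots$ the factor is exact: for every smaller factor, existence can fail and is NP-hard to decide.

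*Keywords:* Assortment competition; Price competition; Multinomial logit model; Disjoint consideration set; Approximate equilibrium

## 1. Introduction and related literature

A retailer often serves unrelated groups of customers from one display. A car dealership, for example, divides its floor between sedans and SUVs, although few buyers consider both. Chen and Jiang [3] formulate this as the Capacitated Assortment and Price Optimization Problem (CAPOP) under the multinomial logit model with disjoint consideration sets (MNLD) of Liu and van Ryzin [10]. They solve it for one retailer whose customers have fixed alternatives. In practice those alternatives are other dealerships, each solving a CAPOP of its own. An optimized display is then useful only if the market can settle down.

It need not settle down. Suppose that the two segments are symmetric, a large dealer shows one sedan and one SUV, and a small dealer has room for one vehicle. Whichever segment the small dealer serves, the large dealer charges less there. The other segment then looks more profitable to the small dealer, so there is no pure Nash equilibrium. We ask how large this instability can become when many retailers link many segments through their capacity constraints.

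The single-segment case is well understood. Wang [16] solves the CAPOP with continuous prices and identical weights. Besbes and Sauré [1] prove that capacitated assortment and price competition has an equilibrium when products are exclusive, and Kök and Xu [8] study competing assortments under nested logit demand. For fixed assortments, the logit price equilibrium exists and is unique [9,12,14]. Nocke and Schutz [13] give an ordinal potential for such pricing games, but ordinal potentials cannot be added across segments. Games of product choice followed by logit-type pricing are also used in applied work [5,17], where cycling and the absence of pure equilibria are recognized obstacles [17]. We know of no earlier existence guarantee, exact or approximate, for pure equilibria of the CAPOP game with several segments.

In this paper we call an outcome a *$\rho$-equilibrium* if prices are in exact equilibrium and no retailer can multiply its profit by more than $\rho$ by changing its assortment and prices together. Such an outcome is stable when repricing is free and resetting the display costs a fraction $\rho-1$ of profit. We assume exclusive products, continuous prices and one price sensitivity per segment. Our contributions are as follows.

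(a) If shares within a segment cannot exceed $s\le1/3$, a $\rho^*(s)$-equilibrium exists, where $\rho^*(s)$ is the root of
$$\ln\rho+\frac{s}{1-s}(\rho-1)=\zeta(s),\qquad \zeta(s)=\frac{s^2}{(1-s)(1-s+s^2)}. \tag{1}$$
Thus $\rho^*(s)=1+s^2+O(s^3)$. Its values at $s=1/10$, $1/5$ and $1/3$ are about $1.011$, $1.049$ and $1.150$. For every $s<1$ we obtain the weaker factor $e^{2\zeta(s)}$.

(b) For $s=1/k$ with integer $k\ge3$, the factor $\rho^*(s)$ is exact. Below it, existence is NP-hard to decide, even when every retailer has a single display slot.

(c) A dynamic programming procedure attains the guarantee in (a), up to an additive error, in fully polynomial time.

(d) If $s\le1/3$, weights are identical and no single product has a share above $\delta$, a $(1+O(s\delta))$-equilibrium exists.

Our main tool is a potential: consumer surplus plus profits minus the logarithms of the markups, all evaluated at the price equilibrium. The idea that competition maximizes a distorted surplus goes back to Spence [15]. Potentials [11] have been used to obtain approximate equilibria of weighted congestion games [2,6], and turning a non-existence example into a hardness result follows the approach of [4]. The exact constant comes from identifying the configuration of rivals whose prices react most strongly to entry.

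## 2. Modeling framework

There are $n$ products, partitioned into consideration sets $N_1,\dots,N_L$ and also into the retailers' catalogues $C_1,\dots,C_F$. Retailer $f$ has capacity $c_f$, and product $i\in C_f$ has weight $0<w_i\le c_f$. The retailer displays a set $S_f\subseteq C_f$ of total weight at most $c_f$ and chooses real prices $p_i$.

Segment $l$ has size $\alpha_l>0$ and price sensitivity $\beta_l>0$. Product $i\in N_l$ has unit cost $b_i$ and attraction $v_i=\exp(u_i-\beta_lp_i)$. Define its markup $\mu_i=\beta_l(p_i-b_i)$ and its quality $q_i=\exp(u_i-\beta_lb_i)$, so that $v_i=q_ie^{-\mu_i}$. Let $H_l$ be one plus the total attraction displayed in $N_l$. A customer of segment $l$ buys a displayed product $i\in N_l$ with probability $v_i/H_l$. With $\gamma_l=\alpha_l/\beta_l$, the profit of retailer $f$ is
$$\pi_f=\sum_{l=1}^L\gamma_l\sum_{i\in S_f\cap N_l}\frac{\mu_iq_ie^{-\mu_i}}{H_l}. \tag{2}$$
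For computational statements, the input consists of the rational numbers $\gamma_l,q_i,w_i,c_f$.

Let $A_{fl}$ be the total quality of $S_f\cap N_l$, and let $x_{fl}$ be the probability that a customer of segment $l$ buys from $f$. We call $x_{fl}$ the retailer's *share*. Let $z_{fl}=H_l(1-x_{fl})$, which is one plus the attraction of its rivals. When working in one segment, we drop the index $l$ and the factor $\gamma_l$.

Let $W$ be the inverse of $y\mapsto ye^y$ on $[0,\infty)$. It is increasing and concave, and $y/(1+y)\le W(y)\le y$. Its elasticity $1/(1+W)$ is decreasing, so
$$W(e^Zy)\le W(y)\,e^{Z/(1+W(y))}\qquad\text{for } Z\ge0. \tag{3}$$
Put $R(A,z)=W(A/(ez))$ and $\Lambda(x)=x/(1-x)$. The following lemma is known [9,12]. We include a proof, which uses the same linearization as [3, Lemma 2].

**Lemma 1.** *Fix the assortments and a segment.*

*(i) Against given rival prices, the largest profit of $f$ is $\lambda=R(A_f,z_f)$. It is attained only by giving all its products the markup $1+\lambda$, and then $\lambda=\Lambda(x_f)$.*

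*(ii) The price equilibrium is unique. Retailer $f$ uses the markup $1/(1-x_f)$, where*
$$A_f=H\psi(x_f)\ \ \text{for all } f,\qquad \frac1H+\sum_fx_f=1,\qquad \psi(x)=xe^{1/(1-x)}. \tag{4}$$

**Proof.** We have $\sum_i(\mu_i-\lambda)q_ie^{-\mu_i}\le A_fe^{-1-\lambda}=\lambda z_f$, with equality only if every $\mu_i=1+\lambda$. Rearranging shows that the profit is at most $\lambda$. At equality the retailer's attraction is $\lambda z_f$, which gives (i).

Conversely, a common markup $\mu=1/(1-x_f)$ satisfies $A_fe^{-\mu}=(\mu-1)z_f$ and is therefore the best response. So price equilibria correspond to solutions of (4). Since $\psi$ increases from $0$ to $\infty$, the function $1/H+\sum_f\psi^{-1}(A_f/H)$ decreases strictly in $H$, is at least one at $H=1$, and tends to zero. Hence (4) has exactly one solution. ∎

Because $R$ increases strictly in $A$, a retailer whose whole catalogue fits always prefers to display all of it. We regard $C_f$ as the only feasible assortment of such a retailer, and call the other retailers *constrained*.

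A feasible profile $\boldsymbol S=(S_1,\dots,S_F)$ is always taken with its price equilibrium. By Lemma 1, the most that $f$ can earn against its rivals' current assortments and prices is
$$\pi_f^{\max}(\boldsymbol S)=\max_{T\text{ feasible for } f}\ \sum_l\gamma_lR\big(A_{fl}(T),z_{fl}\big).$$
This is the value of its CAPOP. The profile is a *$\rho$-equilibrium* if $\pi_f^{\max}(\boldsymbol S)\le\rho\,\pi_f(\boldsymbol S)$ for all $f$. The $1$-equilibria are exactly the pure Nash equilibria.

A *neighbor* of $\boldsymbol S$ is a feasible profile that differs from it in at most one retailer's assortment. Let $s(\boldsymbol S)$ be the largest share $x_{fl}$ at any neighbor. The *concentration* of the instance is the largest share at any feasible profile. It is at least $s(\boldsymbol S)$ for every $\boldsymbol S$.

We first establish the lower bound.

**Theorem 1.** *Fix an integer $k\ge3$, let $s=1/k$, and fix $1\le\rho<\rho^*(s)$. It is NP-hard to distinguish instances that have a pure Nash equilibrium from instances that have no $\rho$-equilibrium. This holds for instances of concentration at most $s$ in which all weights and capacities equal one.*

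**Proof.** We reduce from 3-SAT with $m$ clauses, each having three distinct literals. Only the ratios of the $\gamma_l$ matter, so we do not normalize them.

*Twin segments.* Take two identical segments. Each has $k$ single-product retailers of quality $Q$, called incumbents. A further retailer, the *rover*, has a product of quality $Q'$ in each twin. Let $t$ be the rover's equilibrium share when it serves a twin. Let $z(t)$ and $z(0)$ be one plus the incumbents' equilibrium attraction with and without the rover. Per unit of $\gamma$, the rover earns $r_{\rm in}=\Lambda(t)$ in the twin it serves. By moving to a twin that it does not serve, it can earn
$$r_{\rm out}=R(Q',z(0))=W\Big(\frac{z(t)}{z(0)}\Lambda(t)e^{\Lambda(t)}\Big).$$

An incumbent's share is always below $s$, so $H\ge Q/\psi(s)$. Let $Q\to\infty$ and adjust $Q'$ so that $t\uparrow s$. An incumbent's share tends to $s$ without the rover and to $s(1-s)$ with it. Hence
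$$\ln\frac{z(t)}{z(0)}\to\frac1{1-s}-\frac1{1-s+s^2}=\zeta(s),$$
and $r_{\rm out}/r_{\rm in}\to\rho^*(s)$ by (1). Fix rational $Q,Q'$ with $t\le s$ and $r_{\rm out}>\rho\,r_{\rm in}$.

*Markers and faint products.* We have $\ln\rho^*(s)\le\zeta(s)<s\le\ln(1+\Lambda(s))$. We can therefore fix a rational quality $\hat q$ and a rational $\kappa\in(0,s]$ such that $\hat\lambda=R(\hat q,1)$ satisfies
$$\hat\lambda\le\Lambda(s),\qquad \rho(1+\kappa)^6<1+\hat\lambda.$$
Put $\eta=\kappa/m$. Every segment other than the twins will contain only *markers*, which have quality $\hat q$, and at most $m$ *faint* products, which have quality in $[\eta,(1+\kappa)^2\eta]$. Such a segment is *marked* if a marker is displayed in it.

By Lemma 1, a displayed marker has share at most $s$ and attraction at least $\hat qe^{-1-\hat\lambda}=\hat\lambda$. A faint product has attraction at most $\eta$. So a faint product faces $z\le1+\kappa$ in an unmarked segment and $z\ge1+\hat\lambda$ in a marked one. Let $U=\eta/(e(1+\kappa)^2)$. The bounds $y/(1+y)\le W(y)\le y$ show that, per unit of $\gamma$, a faint product earns
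$$\text{at least } U\ \text{ if unmarked},\qquad \text{at most }\frac{U(1+\kappa)^4}{1+\hat\lambda}<\frac{U}{\rho(1+\kappa)^2}\ \text{ if marked}. \tag{5}$$

*The instance.* Create one segment with $\gamma=1$ for each literal, and one *alarm* segment.

- Each variable has a retailer with a marker in each of its two literal segments.
- Each clause has a retailer with a marker in the alarm segment. It also has faint products of qualities $\eta$, $(1+\kappa)\eta$ and $(1+\kappa)^2\eta$ in its three literal segments.
- The rover has, besides its twin products, a faint product in the alarm segment.

Choose rational coefficients $\gamma_{\rm a}$ for the alarm segment and $\gamma_{\rm t}$ for each twin so that
$$\frac{U}{1+\kappa}\le\gamma_{\rm a}\hat\lambda\le U,\qquad \frac{\gamma_{\rm a}U}{1+\kappa}\le\gamma_{\rm t}r_{\rm out}\le\gamma_{\rm a}U. \tag{6}$$
The construction takes polynomial time, and the concentration is at most $s$.

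*Satisfiable formulas.* Given a satisfying assignment, let each variable retailer mark its false literal. Let each clause retailer display its highest-quality product among its true literals, and place the rover in the alarm segment.

A variable retailer is alone in its segment and cannot do better. A clause retailer earns at least $U$, so by (5) and (6) it gains nothing in a marked segment or in the alarm segment. Moving to another true literal divides its quality by at least $1+\kappa$ and divides $z$ by at most $1+\kappa$, which does not help. The rover earns at least $\gamma_{\rm a}U\ge\gamma_{\rm t}r_{\rm out}$. This profile is a pure Nash equilibrium.

*Unsatisfiable formulas.* Suppose that a $\rho$-equilibrium exists. Every variable retailer displays a marker, because otherwise it earns zero. Reading marked literals as false, some clause has all three of its segments marked.

If the alarm segment were unmarked, that clause's retailer could earn at least $\gamma_{\rm a}\hat\lambda/(1+\kappa)\ge U/(1+\kappa)^2$ there. By (5), this is more than $\rho$ times its profit. So the alarm segment is marked. By (5) and (6), the rover then earns less than $\gamma_{\rm t}r_{\rm out}/\rho$ unless it serves a twin. If it does serve a twin, it earns $\gamma_{\rm t}r_{\rm in}<\gamma_{\rm t}r_{\rm out}/\rho$. In either case it can earn $\gamma_{\rm t}r_{\rm out}$ in a twin that it does not serve, a contradiction. ∎

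## 3. Solution approach

The rover cycles because it evaluates a segment at prices that would not survive its entry. We construct a function whose changes track each retailer's profit up to an error of this kind. We then show that the error is largest in the twin segments.

### 3.1. A potential

For one segment, with $H$ and $x_f$ given by (4), define
$$\phi=\ln H+\sum_f\Big[\frac{x_f}{1-x_f}+\ln(1-x_f)\Big],$$
and let $\Phi(\boldsymbol S)=\sum_l\gamma_l\phi_l$.

Fix a segment, a retailer $f$ and the total qualities of its rivals. Let the total quality $A$ of $f$ increase from zero, with prices kept in equilibrium. By (4), $H$ increases and the rivals' shares and markups fall, so $z=z_f$ is nondecreasing. The share $\tau$ of $f$ is a smooth function of $H$ with positive derivative, and we use it as the parameter.

Define the *rivals' response* $Z(\tau)=\ln(z(\tau)/z(0))$. By Lemma 1, $f$ earns $\Lambda(\tau)$, and its normalized quality is
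$$a(\tau):=\frac{A}{e\,z(0)}=\Lambda(\tau)e^{\Lambda(\tau)+Z(\tau)}. \tag{7}$$
Let $\Delta(A)$ be the value of $\phi$ at $A$ minus its value at $0$. We will also use
$$\partial_AR(A,z)=\frac{R}{(1+R)A}=\frac{1}{z(1+R)e^{1+R}}. \tag{8}$$
The first expression shows that $\partial_AR$ decreases in $z$. The second shows that $z\,\partial_AR$ increases in $z$.

**Lemma 2.** *The function $\Delta$ is strictly increasing and concave, with $\Delta'(A)=\tau/A=\partial_AR(A,z(\tau))$. If $A$ gives $f$ the share $t$, then*
$$\Delta(A)=\int_0^t\tau\,d\ln a(\tau)=\Lambda(t)+\int_0^t\tau Z'(\tau)\,d\tau, \tag{9}$$
*and $\Lambda(t)\le\Delta(A)\le R(A,z(0))$.*

**Proof.** For the retailers $g$ with $A_g>0$, including $f$, differentiating (4) gives
$$d\ln A_g=d\ln H+\Big(\frac1{x_g}+\frac1{(1-x_g)^2}\Big)dx_g,\qquad \sum_gdx_g=\frac{d\ln H}{H}.$$
Multiply the first identity by $x_g$ and sum. Since $\sum_gx_g=1-1/H$,
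$$\sum_gx_g\,d\ln A_g=d\ln H+\sum_g\frac{x_g\,dx_g}{(1-x_g)^2}=d\phi.$$
Hence $\Delta'(A)=\tau/A=e^{-1/(1-\tau)}/H$, which is positive and decreasing. It equals $\partial_AR(A,z(\tau))$ by (8).

Equation (9) follows from (7), because $\tau\,d(\ln\Lambda+\Lambda)=d\Lambda$. The lower bound on $\Delta$ follows from $Z'\ge0$. The upper bound follows by integrating $\partial_AR(A,z(\tau))\le\partial_AR(A,z(0))$. ∎

### 3.2. The strongest price response

The limiting response in a twin segment is
$$Z_s(\tau)=\frac1{1-s}-\frac1{1-s+s\tau},\qquad\text{with}\quad Z_s'(\tau)=\frac{s}{(1-s+s\tau)^2}.$$
Note that $Z_s(s)=\zeta(s)$. For $s\le1/3$ we have $\zeta(s)\le3/14<\ln(5/4)$.

Entry takes proportionally less from large rivals than from small ones. An unequal group of rivals therefore becomes more concentrated as $f$ grows. The next lemma shows that its response nevertheless stays below $Z_s$.

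**Lemma 3.** *Suppose that every rival has share at most $s<1$ when $A=0$. Then $Z(\tau)\le Z_s(\tau)$ for all $\tau$. If $\tau\le s\le1/3$, then also $Z'(\tau)\le Z_s'(\tau)$.*

**Proof.** Let $h=\ln(H(\tau)/H(0))$. Since $z=H(1-\tau)$, we have $h=Z-\ln(1-\tau)$. A rival with initial share $x^0$ has the share $x$ given by $\psi(x)=e^{-h}\psi(x^0)$. Its attraction has grown by the factor
$$r=\frac{e^hx}{x^0}=\exp\Big(\frac1{1-x^0}-\frac1{1-x}\Big).$$
Differentiation gives
$$\frac{d\ln r}{dh}=E(x):=\frac{x}{1-x+x^2},$$
and $E$ is increasing on $[0,1]$.

Let $\bar x$ and $\bar r$ be these quantities for a fictitious rival with $x^0=s$. Every actual rival $g$ has $x_g\le\bar x$ for all $h$. Hence $r_g/\bar r$ is at most one and is nonincreasing in $h$. As $e^Z$ is a weighted average of $1$ and the $r_g$, the number $B=\bar re^{-Z}$ is at least one. Moreover,
$$\bar x=s\bar re^{-h}=s(1-\tau)B. \tag{10}$$
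The first claim follows:
$$Z\le\ln\bar r=\frac1{1-s}-\frac1{1-\bar x}\le Z_s(\tau).$$

Now let $\tau\le s\le1/3$, so that $\bar r<5/4$. On $(0,1/2]$ the elasticity of $E$ is $(1-x^2)/(1-x+x^2)$, which lies in $[1,2]$. Thus
$$y^2E(x)\le E(yx)\le yE(x)\qquad\text{for }0\le y\le1,\ 0\le x\le\tfrac12. \tag{11}$$
For each rival with $A_g>0$, put $y_g=x_g/\bar x$ and $\omega_g=x_g/(1-\tau)$. Represent the no-purchase option by $y_0=0$, $r_0=1$ and $\omega_0=1/z$. The $\omega_g$, including $\omega_0$, sum to one. Let $\bar y=\sum_g\omega_gy_g$.

The ratio $x_g/\bar x$ is a constant multiple of $r_g/\bar r$, so it was at least $y_g$ at every smaller $h$. Integrating the left inequality of (11) over $h$ gives $r_g\ge\bar r^{\,y_g^2}$. By convexity of the exponential,
$$\frac{\bar r}{r_g}\le1+(\bar r-1)(1-y_g^2)\le1+\frac{1-y_g}{2}.$$
This also holds for $g=0$. Since $e^{-Z}=\sum_g\omega_g/r_g$, we obtain $B\le1+(1-\bar y)/2$. Therefore $B^{-2}\ge1-2(B-1)\ge\bar y$. By (10) and (11),
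$$\frac{dZ}{dh}=\sum_g\omega_gE(y_g\bar x)\le\bar yE(\bar x)\le B^{-2}E(\bar x)\le E(\bar x/B)=E\big(s(1-\tau)\big).$$
Finally, $dh/d\tau=Z'+1/(1-\tau)$ and $E(x)/(1-E(x))=x/(1-x)^2$. Hence
$$Z'(\tau)\le\frac1{1-\tau}\cdot\frac{s(1-\tau)}{(1-s+s\tau)^2}=Z_s'(\tau).\qquad∎$$

We can now compare $\Delta$ with the profit that a retailer actually earns and with the largest profit that it could anticipate.

**Lemma 4.** *For each $s\in(0,1)$ there are constants $K_1,K_2\ge1$, depending only on $s$, with the following property. If every rival has share at most $s$ when $f$ is absent, and $A$ gives $f$ a share $t\le s$, then*
$$R(A,z(0))\le K_1\Delta(A),\qquad \Delta(A)\le K_2\Lambda(t).$$
*One can always take $K_1=K_2=e^{\zeta(s)}$. If $s\le1/3$, one can take $K_1K_2=\rho^*(s)$ with $K_2\le1+s^2/(2(1-s+s^2))$.*

**Proof.** By (3), (7) and Lemma 3, $R(A,z(0))=W(a(t))\le e^{\zeta(s)}\Lambda(t)$. Together with Lemma 2, this proves the general claim.

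Let $s\le1/3$ and $0<t\le s$. Define the reference quantities
$$a_s(t)=\Lambda(t)e^{\Lambda(t)+Z_s(t)},\qquad P(t)=W(a_s(t)),\qquad J(t)=\int_0^t\tau Z_s'(\tau)\,d\tau,$$
and $\Delta_s=\Lambda+J$. As in (9), $\Delta_s(t)=\int_0^t\tau\,d\ln a_s(\tau)$. Set
$$K_1=\frac{P(s)}{\Delta_s(s)},\qquad K_2=\frac{\Delta_s(s)}{\Lambda(s)}.$$
Then $K_1K_2=P(s)/\Lambda(s)=\rho^*(s)$ by (1).

Direct calculation gives $Z_s(t)=tZ_s'(t)\big(1+st/(1-s)\big)\le\frac76tZ_s'(t)$. Concavity of $Z_s$ gives $\frac12t^2Z_s'(t)\le J(t)\le\frac12tZ_s(t)$. The upper estimate at $t=s$ yields the stated bound on $K_2$. Combining these estimates,
$$\tfrac37\,tZ_s(t)\le J(t)\le\tfrac7{12}\,t^2Z_s'(t). \tag{12}$$

*The bound involving $K_2$.* By (12),
$$\frac{J'}{J}\ge\frac{12}{7t}>\frac1{t(1-t)}=\frac{\Lambda'}{\Lambda}.$$
So $\Delta_s/\Lambda$ increases on $(0,s]$. Equation (9) and the derivative bound of Lemma 3 now give $\Delta(A)\le\Delta_s(t)\le K_2\Lambda(t)$.

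*The bound involving $K_1$.* We first show that $P/\Delta_s$ is nondecreasing on $(0,s]$. The derivatives of $\ln P$ and $\ln\Delta_s$ with respect to $\ln a_s$ are $1/(1+P)$ and $t/\Delta_s$. As $t(1+\Lambda)=\Lambda$, it suffices to show that $J\ge t(P-\Lambda)$.

On $[0,3/14]$ we have $e^Z-1\le\frac76Z$, by convexity and $e^{3/14}<5/4$. Using (3) and convexity again,
$$P-\Lambda\le\Lambda\big(e^{(1-t)Z_s}-1\big)\le t\big(e^{Z_s}-1\big)\le\tfrac7{18}Z_s\le\tfrac37Z_s.$$
Hence $J\ge t(P-\Lambda)$ by (12). Since $P/\Delta_s\to1$ as $t\to0$, this also shows that $K_1\ge1$.

By Lemma 3, $a\le a_s$, and both functions are increasing. Thus $a(t)=a_s(t')$ for some $t'\le t$. At each level of normalized quality, the actual share is at least the reference share. Comparing the first integral in (9) with that for $\Delta_s$ gives $\Delta(A)\ge\Delta_s(t')$. Therefore
$$R(A,z(0))=P(t')\le K_1\Delta_s(t')\le K_1\Delta(A).\qquad∎$$

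### 3.3. Existence and computation

Fix the assortments of the rivals of a constrained retailer $f$. For a feasible $T\subseteq C_f$, define
$$D_f(T)=\Phi(T,\boldsymbol S_{-f})-\Phi(\emptyset,\boldsymbol S_{-f})=\sum_l\gamma_l\Delta_l\big(A_{fl}(T)\big).$$

Let $M$ be the largest profit that any retailer could earn without rivals. Let $M_0=\max_l\max_{i\in N_l}\gamma_lR(q_i,1)$, so that $M_0\le M$. Lemma 2 gives $\Delta(A)\le R(A,1)$, and $R(\cdot,1)$ is subadditive. Hence $0\le D_f\le nM_0$. Adding the retailers one at a time shows likewise that $0\le\Phi\le nM_0$.

The values of $\phi$ and the equilibrium prices can be computed from (4) by bisection, in time polynomial in the input size and the number of digits required. We allow for this rounding in Theorem 2. To maximize $D_f$, we combine the recursion over segments in [3] with standard knapsack rounding [7].

**Lemma 5.** *For $\theta>0$, a feasible $T$ with $D_f(T)\ge\max D_f-2\theta$ can be found in time polynomial in the input size and $M_0/\theta$.*

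**Proof.** Let $\kappa=\theta/(n^2M_0)$. In each segment, scan the retailer's products and maintain a list of subsets, starting from the empty set. For each product, add to the list its union with every listed subset. Then retain the empty set and, for each interval $[(1+\kappa)^j,(1+\kappa)^{j+1})$, one lightest subset with total quality in that interval.

The lists have polynomial length. By induction, every subset is matched by a listed subset that is no heavier and has at least $(1+\kappa)^{-n}$ times its quality. Since $\Delta_l$ is increasing and concave with $\Delta_l(0)=0$, using only listed subsets loses at most $n\kappa\cdot nM_0=\theta$.

Round the value $\gamma_l\Delta_l$ of each listed subset $T$ down to $j(T)\theta/L$ with $j(T)$ an integer. Let $\Theta_l(j)$ be the least weight that achieves rounded value $j$ in segments $l,\dots,L$. Then
$$\Theta_l(j)=\min_{T\text{ listed for } l}\Big\{\sum_{i\in T}w_i+\Theta_{l+1}\big(j-j(T)\big)\Big\},$$
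where $\Theta_{L+1}(0)=0$ and $\Theta_{L+1}(j)=\infty$ otherwise. Only $0\le j\le nLM_0/\theta$ can occur. Choose the largest $j$ with $\Theta_1(j)\le c_f$. This rounding loses at most another $\theta$. ∎

**Theorem 2.** *Let $\bar\rho(s)=\rho^*(s)$ for $s\le1/3$, and $\bar\rho(s)=e^{2\zeta(s)}$ for $1/3<s<1$.*

*(i) Every maximizer $\boldsymbol S$ of $\Phi$ is a $\bar\rho(s)$-equilibrium whenever $s(\boldsymbol S)\le s$. In particular, every instance of concentration at most $s\le1/3$ has a $\rho^*(s)$-equilibrium.*

*(ii) In time polynomial in the input size and $1/\varepsilon$, one can find a profile $\boldsymbol S$ such that, whenever $s(\boldsymbol S)\le s$,*
$$\pi_f^{\max}(\boldsymbol S)\le\bar\rho(s)\big(\pi_f(\boldsymbol S)+\varepsilon M\big)\qquad\text{for all } f.$$

**Proof.** Suppose that no neighbor of $\boldsymbol S$ has potential above $\Phi(\boldsymbol S)+\sigma$, where $\sigma\ge0$. An unconstrained retailer is already playing a best response. Let $f$ be constrained, and let $T$ be feasible for it.

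The profiles in which $f$ displays $\emptyset$, $S_f$ or $T$ are all neighbors of $\boldsymbol S$. So Lemma 4 applies in every segment to both $S_f$ and $T$. Since $z_{fl}\ge z_{fl}(0)$,
$$\begin{aligned}\sum_l\gamma_lR\big(A_{fl}(T),z_{fl}\big)&\le\sum_l\gamma_lR\big(A_{fl}(T),z_{fl}(0)\big)\le K_1D_f(T)\\&\le K_1\big(D_f(S_f)+\sigma\big)\le K_1K_2\big(\pi_f(\boldsymbol S)+\sigma\big).\end{aligned}$$
Taking $\sigma=0$ proves (i).

For (ii), let $\theta=\varepsilon M_0/4$ and start from any feasible profile. Apply Lemma 5 to each constrained retailer. If some returned assortment raises $\Phi$ by more than $\theta$, adopt it and repeat. Because $0\le\Phi\le nM_0$, there are $O(n/\varepsilon)$ such steps. At termination, no neighbor raises $\Phi$ by more than $3\theta$. Evaluating $\phi$ accurately enough adds at most $\theta$ to this bound and keeps each true improvement above $\theta/2$. Thus we may take $\sigma=4\theta\le\varepsilon M$. ∎

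Theorems 1 and 2 meet at every $s=1/k$ with $k\ge3$. At the factor $\rho^*(s)$, existence is guaranteed for arbitrary weights and capacities. At any smaller factor, it is NP-hard to decide even with one slot per retailer.

### 3.4. Identical weights

The rover stakes its whole share on one product. With identical weights, a retailer that spreads its share over many products has much less to gain.

**Theorem 3.** *Suppose that the products of each retailer have identical weights. Let $\boldsymbol S$ maximize $\Phi$, with $s(\boldsymbol S)\le s\le1/3$. Suppose that, at every neighbor of $\boldsymbol S$, each product is bought with probability at most $\delta$ within its segment. Then $\boldsymbol S$ is an $\exp\big(2s\delta/(1-s)^2\big)$-equilibrium.*

**Proof.** Fix a constrained retailer $f$. Let $A_l(j)$ be the total quality of its $j$ best products in segment $l$. Since $\Delta_l$ is strictly increasing, $S_f$ fills every slot and uses the best $j_l$ products in each segment, for some numbers $j_l$. The sequences
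$$G_l(j)=\gamma_l\Delta_l(A_l(j)),\qquad V_l(j)=\gamma_lR(A_l(j),z_{fl})$$
are concave in $j$. By concavity and the optimality of $\boldsymbol S$ under single swaps, there is $\nu\ge0$ with
$$G_l(j_l+1)-G_l(j_l)\le\nu\le G_l(j_l)-G_l(j_l-1).$$
Each inequality is asserted when the retailer can feasibly display the indicated number of products in segment $l$.

Adding a product lowers the purchase probabilities of the retailer's other products, because $\tau/A$ decreases. So adding or removing one product changes $\tau$ by at most $\delta$. By Lemma 3, $z$ then changes by a factor of at most $\xi=\exp(s\delta/(1-s)^2)$. Lemma 2 and (8) imply that $\partial_AR(A,z_{fl})$ and $\Delta_l'(A)$ are within a factor $\xi$ along these changes. Hence
$$V_l(j_l+1)-V_l(j_l)\le\xi\nu,\qquad V_l(j_l)-V_l(j_l-1)\ge\nu/\xi.$$

A best deviation adds a total of $d$ slots to some segments and removes at least $d$ from others. By concavity, the additions gain at most $d\xi\nu$. The removals lose an amount $\ell$ with $d\nu/\xi\le\ell\le\pi_f$. The net gain is at most $(\xi^2-1)\ell\le(\xi^2-1)\pi_f$. ∎

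## 4. Extensions and limitations

**Other constraints.** The proof of Theorem 2(i) needs only that each retailer's family of feasible assortments either contains the empty set or has a single member. It therefore covers multiple capacities and compatibility rules. It also covers products sold in several segments at segment-specific prices, by requiring their copies to be displayed together.

**Assortments before prices.** Suppose that prices return to equilibrium after a deviation, and that each retailer pays an arbitrary fixed cost depending on its own assortment. Allow every retailer the empty assortment, and let $\boldsymbol S$ maximize $\Phi$ minus total fixed costs. By Lemma 2, the gross profit from a deviation $T$ is at most $D_f(T)$. By Lemma 4, $D_f(S_f)\le K_2\pi_f$. So if $s(\boldsymbol S)\le s\le1/3$, no retailer can raise its net profit by more than the fraction $s^2/(2(1-s+s^2))$ of its current gross profit. We do not claim that this bound is tight.

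**Price ladders.** Suppose that each equilibrium price can be rounded up to an allowed level by at most $\eta/\beta_l$. Each profit and each $z_{fl}$ then falls by a factor of at most $e^\eta$. After rounding a $\rho$-equilibrium, no deviation therefore multiplies a retailer's profit by more than $e^{2\eta}\rho$.

No guarantee of order $s^2$ holds for the arbitrary price and attraction tables allowed in [3], even with one price per product. Call a product *strong* if its attraction is $\Lambda(s)$ and *weak* if its attraction tends to zero. Choose prices so that the products below have the stated revenues when displayed alone.

| Retailer (capacity) | Segment | Type | Weight | Revenue alone |
|---|---|---|---|---|
| I (2) | 1 | strong | 1 | $s$ |
| I (2) | 2 | weak | 1 | $1$ |
| I (2) | 3 | weak | 2 | $1+s/2$ |
| II (1) | 1 | weak | 1 | $1$ |
| II (1) | 2 | strong | 1 | $1-s/2$ |

In the limit, a strong product multiplies the revenue of a weak product in its segment by $1-s$ and is itself unaffected. Let $\rho<1+s/(2+s)$. If II does not show its strong product, I must show both unit-weight products, and II then gains more than a factor $\rho$ by showing it. If II does show it, I must show its large product, and II then gains more than a factor $\rho$ by switching to its weak product. So the instability can be of order $s$.

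**What remains open.** For $s\le1/3$ that is not a unit fraction, our results place the best factor between $\rho^*(1/\lceil1/s\rceil)$ and $\rho^*(s)$. Both are $1+s^2+O(s^3)$. We have not determined the best factor for $s>1/3$. Finally, the lower bound for $\rho>1$ uses the requirement that prices be exact best responses. If prices need only be nearly optimal, Theorem 2 still applies and exact existence remains NP-hard to decide, but the best factor may be smaller.
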